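# Learning Boolean Product Distributions Truncated by Generic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to estimate a Boolean product distribution $\mathcal D$ in $d$ dimensions when its truncation set is *generic*: each point of the hypercube survives independently, with an unknown probability of order $\alpha$. For exponentially small $\alpha$, such a set is neither fat nor of non-negligible mass, and the known guarantees are exponential.

We show that the problem has a phase transition where $\log(1/\alpha)$ equals the entropy of $\mathcal D$. For denser sets, accuracy $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ samples. For sparser sets and $\varepsilon\le1/\sqrt{\log d}$, it takes $\Theta(d^{1/\theta}/\varepsilon^2)$ samples, where $\theta\in(0,1)$ solves an entropy equation. Every real exponent above 1 occurs.

We also determine the running time up to polynomial factors, and it is not monotone. As the set shrinks, the time grows exponentially, then falls, and becomes polynomial again at the transition. From there on, no membership oracle is needed.

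## 1 Introduction

Estimation from truncated samples asks for the parameters of a distribution that is observed only inside a set $S$. After the work of Daskalakis et al. [DGTZ18] on Gaussians, Fotakis, Kalavasis and Tzamos [FKT20] took up this problem on the hypercube $\Pi_d=\{0,1\}^d$. They gave two algorithms, both of which use a membership oracle for $S$. The first needs $S$ to be *fat*, meaning that flipping a bit of a sample often gives another point of $S$. The second needs non-negligible mass and an anti-concentration condition.

The hypercube has finitely many subsets, so one can ask what happens for a *typical* subset of a given density. A random set appears in [FKT20, Lemma 3], but only as an obstacle to learning without an oracle. We determine the statistical and computational cost of learning under random sets.

**Our Setting.** Let $\mathcal D=\mathcal D(z)$ be the product distribution with $\mathcal D(x)\propto e^{z^Tx}$, where $\|z\|_\infty\le R$ for a constant $R$. A random set $S\subseteq\Pi_d$ is *$\alpha$-generic* if it contains each $x$ independently with some probability $\rho(x)\in[\alpha/2,\alpha]$. The function $\rho$ is arbitrary and unknown, and it may depend on $z$. Both are fixed before $S$ is drawn. Our only assumption on $\alpha$ is that $S$ is exponentially large: $\alpha2^d\ge e^{\gamma d}$ for some constant $\gamma>0$.

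The learner draws samples from the truncation $\mathcal D_S$ and may query membership in $S$. It must output $\hat z$ with $\|\hat z-z\|_2\le\varepsilon$.

**Our Contributions.** Let $H(t)$ be the entropy of $\mathcal D(tz)$. We call the truncation *frozen* if $\log(1/\alpha)>H(1)$. In that case there is a unique $\theta\in(0,1)$ with
$$H(\theta)=\log(1/\alpha).$$

**Informal Theorem 1.** *If $\log(1/\alpha)\le H(1)-2R\sqrt{d\log d}$, the sample complexity is $\Theta(d/\varepsilon^2)$. If $\log(1/\alpha)\ge H(1)+\Omega(d)$, then $O(d^{1/\theta}(\varepsilon^{-2}+\log d))$ samples suffice, in polynomial time and without membership queries. In the latter case, $\Omega(d^{1/\theta}/\varepsilon^2)$ samples are necessary even for a learner that knows $S$.*

The exponent has a simple explanation. In a frozen truncation, the $k$-th heaviest point has probability about $k^{-1/\theta}$. The heaviest $d/2$ points say nothing about half of the directions, so the learner must wait for points of probability $d^{-1/\theta}$.

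The upper bound is more delicate, because these points lie close to a hyperplane orthogonal to $z$. We show that this is the only weak direction, and we handle it by a regression with exponentially small bias.

The running time is governed by
$$B=\max_{1\le t\le2}\ \frac{\alpha^{1-1/t}}{\|\mathcal D\|_t},\qquad\text{where }\ \|\mathcal D\|_t=\Big(\sum_x\mathcal D(x)^t\Big)^{1/t}.$$
One may think of $B$ as the number of samples drawn before a point repeats. It decreases as $\alpha$ decreases, and it equals 1 exactly when $\log(1/\alpha)\ge H(1)$.

**Informal Theorem 2.** *Up to factors polynomial in $d/\varepsilon$, the optimal running time is $\min\{1/\alpha,\,B\}$. The lower bound is unconditional and counts only samples and membership queries.*

So removing more of the hypercube can make learning exponentially faster. For example, let all marginals be $1/4$ and let $\alpha=2^{-\xi d}$. With numbers rounded and $\varepsilon\le1/\sqrt{\log d}$, we get:

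| Density exponent | Samples | Time, up to $\mathrm{poly}(d/\varepsilon)$ |
|---|---|---|
| $0\le\xi\le0.226$ | $d/\varepsilon^2$ | $2^{\xi d}$ |
| $0.226\le\xi\le0.469$ | $d/\varepsilon^2$ | $2^{(0.678-\xi)d/2}$ |
| $0.469\le\xi<0.811$ | $d/\varepsilon^2$ | exponential, with rate falling to 0 |
| $0.811<\xi<1$ | $d^{1/\theta}/\varepsilon^2$ | $1$ |

The sample complexity is $d^2/\varepsilon^2$ at $\xi\approx0.948$ and $d^3/\varepsilon^2$ at $\xi\approx0.976$. In the two middle rows, the optimal sample size and the optimal time are attained by different algorithms.

Two of our results apply to sets that are not random. Theorem 2 is a sample lower bound for every $S$. Corollary 2 shows that under anti-concentration alone, $\sqrt{|S|}$ times a polynomial number of samples suffice without an oracle. The birthday barrier of [FKT20, Lemma 3] is therefore tight up to polynomial factors.

**Related Work.** The closest work is that of Chauhan and Panageas [CP26]. They remove the mass assumption when flips of a few coordinates stay in $S$ with non-negligible probability. They also construct sets of large minimum distance that require exponentially many samples for suitably aligned parameters. Karatapanis et al. [KKT25] obtain running time polynomial in the inverse mass for exponential families.

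None of these guarantees is subexponential for a generic set with $\alpha=e^{-\Omega(d)}$. Its expected mass is at most $\alpha$. A given flip of a sample also stays in $S$ with probability at most $\alpha$, since adding a point to $S$ only lowers the probabilities of the others. Algorithms for unknown truncation [KTZ19, LMZ24] need $S$ to come from a structured class, whereas ours use its lack of structure.

Freezing and power-law weights are classical features of the random energy model [Der81] and of random codes [MM09]. Lemma 1 is the standard first-moment calculation for such models, and our contribution concerns what can be learned from them. The formula for $B$ has the same form as the soft-covering exponent of Yagli and Cuff [YC19].

We also use the small-ball method [KM15], the digamma correction for logarithms of counts [Gra88], and the usual Hellinger analysis of maximum likelihood [WS95]. Fitting a model on an observed subset is familiar from discrete choice [McF78] and capture–recapture [Hug89]. The algorithm of Section 6 is that of [DGTZ18, FKT20], with a different analysis.

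## 2 Preliminaries

We fix $R\ge1$, $\gamma>0$ and $\delta\in(0,1/10)$, take $d$ large enough, and let $\varepsilon\in(0,1/5]$. The letters $c,C$ denote positive constants that depend only on $R,\gamma,\delta$ and may change from line to line. An event is *likely* if it has probability at least $1-\delta$. Since $\delta$ is arbitrary, we may intersect boundedly many likely events by changing constants.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\nu=\mathcal D_S$. The *slope* of an affine function $a+w^Tx$ is $w$. An empty $S$ counts as a failure of the learner.

**Tempered Distributions.** Let $\mu_t=\mathcal D(tz)$, and let $q_t$ be its mean. For $t>0$,
$$\mu_t(x)=\big(\mathcal D(x)/\|\mathcal D\|_t\big)^t=\exp\big(t\,z^T(x-q_t)-H(t)\big).\tag{2.1}$$
We have $H(0)=d\log2$ and $H'(t)=-t\operatorname{Var}_{\mu_t}(z^Tx)\in[-t\|z\|^2/4,\,0]$. Therefore
$$\alpha e^{H(t)}\ge\exp\big(\gamma d-t^2\|z\|^2/8\big).\tag{2.2}$$

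**Windows.** Put $W=10R$. Suppose that $z^Tx$ has mean $m$ and standard deviation $\sigma$ under a Boolean product distribution $\mathcal Q$, so that $\sigma\le R\sqrt d/2$. By the Berry–Esseen theorem, its distribution function is within $R/\sigma$ of the corresponding Gaussian one. This gives (i) and (ii) below. Item (iii) follows from (ii) if $\sigma\ge W/2$, and from Chebyshev's inequality otherwise.

**Fact 1.**

*(i) For every interval $J$, $\mathcal Q(z^Tx\in J)\le(|J|+2R)/\sigma$.*

*(ii) If $J\subseteq[m-\sigma,m+\sigma]$ is an interval of length $W$, then $\mathcal Q(z^Tx\in J)\ge1/(2\sqrt d)$.*

*(iii) $\mathcal Q(|z^Tx-m|\le W)\ge1/(2\sqrt d)$.*

**Halfspaces.** Halfspaces have VC dimension $d+1$. Sauer's lemma and Dudley's bound give the following [Ver18, Section 8.3].

**Fact 2.** *At most $2^{4d^2}$ subsets of $\Pi_d$ have the form $\{|\ell|\ge\lambda\}$ with $\ell$ affine. For finite $P\subset\mathbb R^d$ and independent uniform signs $\omega_x$, we have $\mathbb E\sup_F|\sum_{x\in P\cap F}\omega_x|\le C\sqrt{d|P|}$, where $F$ ranges over halfspaces.*

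**Poisson Sampling.** A *batch of size $n$*, with $n\ge3$, consists of $\mathrm{Poi}(n)$ samples from $\nu$. Given $S$, the numbers of occurrences of the points $x\in S$ are independent Poisson variables with means $m_x=n\nu(x)$. On $S$, the function $\log m_x$ is affine with slope $z$.

Let $h(N)=\sum_{j=1}^N1/j$. We prove the next proposition in the Appendix.

**Proposition 1.** *There is an absolute constant $c_0$ such that, for $N\sim\mathrm{Poi}(m)$ and $m\ge1$, we have $|\mathbb Eh(N)-\log m-c_0|\le e^{-m}$ and $\operatorname{Var}h(N)\le2/m$.*

## 3 Boolean Product Distributions under Frozen Truncation

In this section the truncation is frozen. Identifiability is proved in [FKT20, Lemma 2] through a linear system in the log-probabilities of points of $S$. Algorithm 1 solves a noisy version of that system. Below, $C_0\ge1$ is a large constant.

> **Algorithm 1.** Regression on the frequent points.
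> 1. Set $M=C_0(\varepsilon^{-2}+\log n)$.
> 2. Draw a batch of size $n$. Let $A$ be the set of points seen at least $8M$ times.
> 3. Draw a second batch of size $n$. Let $N_x$ be the count of $x$ in it.
> 4. Return the slope of the affine function $f$ that minimizes $\sum_{x\in A}(f(x)-h(N_x))^2$.

**Theorem 1.** *Let $S$ be $\alpha$-generic and let the truncation be frozen. If*
$$n\ge C\,\frac{d^{1/\theta}}{1-\theta}\,\big(\varepsilon^{-2}+\log n\big),$$
*then Algorithm 1 returns $\hat z$ with $\|\hat z-z\|\le\varepsilon$, with probability at least $1-\delta$.*

By (2.2), $\theta^2\|z\|^2\ge8\gamma d$. Hence $\theta\ge c$ and $\|z\|^2\ge cd$. If $\log(1/\alpha)\ge H(1)+\Omega(d)$, the bound on $H'$ gives $1-\theta=\Omega(1)$. Then $n=O(d^{1/\theta}(\varepsilon^{-2}+\log d))$ satisfies the hypothesis.

### 3.1 The Weights of the Heavy Points

Write $\mu=\mu_\theta$ and $q=q_\theta$. Define the *height* of $x$ as $u(x)=z^T(x-q)+\frac{\log d}{2\theta}$. By (2.1),
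$$\alpha=\sqrt d\;\mu(x)\,e^{-\theta u(x)}\qquad\text{for every }x.\tag{3.1}$$
On $S$ we have $\nu(x)=e^{u(x)}/Z$, where $Z=\sum_{x\in S}e^{u(x)}$.

For any truncation, let $\tau$ denote the mass of $\nu$ outside its $\lfloor d/2\rfloor$ heaviest points.

**Lemma 1.** *It is likely that $c\le Z\le C/(1-\theta)$ and $\tau\le Cd^{1-1/\theta}/(1-\theta)$.*

*Proof.* Under $\mu$, the height has standard deviation at least $c\sqrt d$. By (3.1) and Fact 1(i), the expected number of points of $S$ with height in $[y,y+1)$ is at most $Ce^{-\theta y}$, for every real $y$. Summing geometric series gives
$$\mathbb E\,|\{x\in S:u(x)\ge y\}|\le Ce^{-\theta y},\qquad\mathbb E\sum_{x\in S,\ u(x)<y}e^{u(x)}\le\frac{Ce^{(1-\theta)y}}{1-\theta}.\tag{3.2}$$
Take $y$ to be a large constant and apply Markov's inequality to both quantities. This gives the upper bound on $Z$.

For constant $y$, (3.1) and Fact 1(ii) show that the expected number of points of $S$ with height in $[y-W,y]$ is at least $e^{-\theta y}/4$. There is no such point with probability at most $\exp(-e^{-\theta y}/4)$. A sufficiently negative constant $y$ gives $Z\ge c$.

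Finally, choose $y$ so that the first bound in (3.2) equals $\delta d/2$. It is then likely that at most $d/2$ points have height at least $y$. The second bound, with Markov's inequality and $Z\ge c$, gives the claim on $\tau$. ∎

### 3.2 The Geometry of the Heavy Points

Let $K$ be a large constant and define $y_0$ by $e^{-\theta y_0}=Kd$. Consider the two layers
$$I_\pm=\{x:\ \pm(u(x)-y_0)\in[W,2W]\},\qquad I=I_+\cup I_-.$$

Let $\Sigma$ be the covariance matrix of $\mu$, and let $V=\{v:z^T\Sigma v=0\}$. Since $z\notin V$, every affine function has a unique representation
$$\ell(x)=a+s\,(u(x)-y_0)+v^T(x-q),\qquad v\in V.\tag{3.3}$$
We set $\|\ell\|_*^2=a^2+s^2+\|v\|^2$. The slope of $\ell$ is $sz+v$, and
$$\|sz+v\|^2\le2R^2d\,s^2+2\|v\|^2.\tag{3.4}$$

**Lemma 2.** *If $K$ is large enough, it is likely that $\sum_{x\in S\cap I}\ell(x)^2\ge cd\,\|\ell\|_*^2$ for all affine $\ell$.*

*Proof.* We first find a constant $L\ge1$ such that, for both layers and all $v\in V$,
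$$\mu\big(v^T(x-q)\ge\|v\|/L\ \big|\ I_\pm\big)\ge c.\tag{3.5}$$

Let $\Lambda(v)=\log\mathbb E_\mu e^{v^T(x-q)}$ and $\mu^v=\mathcal D(\theta z+v)$. Then
$$\mathbb E_\mu\big[e^{v^T(x-q)}\ \big|\ I_\pm\big]=e^{\Lambda(v)}\,\frac{\mu^v(I_\pm)}{\mu(I_\pm)}.\tag{3.6}$$

Suppose that $v\in V$ and $\|v\|\le2L$. The means of $z^Tx$ under $\mu^v$ and under $\mu$ differ by at most $R\|v\|^2$, because the first-order term $z^T\Sigma v$ vanishes. The standard deviation under $\mu^v$ is at least $c_L\sqrt d$. The two layers correspond to intervals within $O(\log d)$ of the mean. So, for large $d$, Fact 1 gives
$$\frac1{2\sqrt d}\le\mu^v(I_\pm)\le\frac{C_L}{\sqrt d},\qquad\frac1{2\sqrt d}\le\mu(I_\pm)\le\frac C{\sqrt d}.$$
Only $c_L$ and $C_L$ depend on $L$.

The Hessian of $\Lambda$ has eigenvalues at least $c$ on the unit ball, and both $\Lambda$ and its gradient vanish at $0$. By convexity, $\Lambda(v)\ge cL$ when $\|v\|=L$. We fix $L$ so large that (3.6) is at least $2e$ for all such $v\in V$.

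Hoeffding's lemma gives $\Lambda(2v)\le L^2/2$, so (3.6) at $2v$ is at most a constant. The Paley–Zygmund inequality now shows that $v^T(x-q)\ge1$ with conditional probability at least $c$. Rescaling $v$ proves (3.5), with constants independent of $K$.

Next, take $\ell\ne0$ as in (3.3). Replacing $\ell$ by $-\ell$ if necessary, assume $a\ge0$. On one of the two layers we have $s(u(x)-y_0)\ge|s|$. By (3.5), the halfspace $F=\{\ell\ge\|\ell\|_*/L\}$ has conditional probability at least $c$ on that layer. Now (3.1) gives
$$\mathbb E|S\cap I\cap F|\ge cKd,\qquad\mathbb E|S\cap I|\le CKd,$$
again with constants independent of $K$.

By symmetrization and Fact 2,
$$\mathbb E\sup_F\Big||S\cap I\cap F|-\mathbb E|S\cap I\cap F|\Big|\le C\,\mathbb E\sqrt{d\,|S\cap I|}\le Cd\sqrt K.$$
For large $K$, it is thus likely that each of the halfspaces above contains at least $d$ points of $S\cap I$. Each such point contributes at least $\|\ell\|_*^2/L^2$ to the sum. ∎

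### 3.3 Parameter Estimation

*Proof of Theorem 1.* Fix a set $S$ that satisfies Lemmas 1 and 2. Every $x\in S\cap I$ has $\nu(x)\ge e^{y_0-2W}/Z\ge c(1-\theta)d^{-1/\theta}$. If $C$ is large compared with $C_0$, all these points have $m_x\ge16M$.

At most $n$ points have $m_x\ge16M$, and each is left out of $A$ with probability at most $e^{-2M}$. A point with $m_x<M$ enters $A$ with probability at most $(em_x/8M)^{8M}\le m_xe^{-8M}$. Since $\sum_xm_x=n$ and $M\ge\log n$, it is likely that
$$S\cap I\subseteq A\subseteq\{x:m_x\ge M\}.$$
Fix such an $A$, and note that $|A|\le n$.

By Proposition 1, for $x\in A$ we can write
$$h(N_x)=\log m_x+c_0+b_x+\zeta_x.$$
Here $b_x$ is deterministic with $|b_x|\le e^{-M}$, and the $\zeta_x$ are independent and centered, with variance at most $2/M$.

Let $X$ be the design matrix of $A$ in the coordinates $(a,s,v)$ of (3.3), using an orthonormal basis of $V$. By Lemma 2, all eigenvalues of $G=X^TX$ are at least $cd$. In these coordinates, the error of the fitted function is $G^{-1}X^T\zeta+G^{-1}X^Tb$.

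The first term has covariance at most $(2/M)G^{-1}$. So it has $\mathbb Es^2\le C/(Md)$ and $\mathbb E\|v\|^2\le C/M$. The second term has squared norm at most $C\|b\|^2/d\le Cne^{-2M}/d$. By (3.4),
$$\mathbb E\|\hat z-z\|^2\le C/M+Cne^{-2M}\le C/M,$$
where the constant does not depend on $C_0$. For large $C_0$, Markov's inequality finishes the proof. ∎

The factor $d$ in (3.4) is the reason for using harmonic numbers. The bias in $s$ must be $O(\varepsilon/\sqrt d)$, and Proposition 1 achieves this with counts of logarithmic size when $\varepsilon$ is constant.

## 4 Learnability from Truncated Samples: Lower Bounds

Both lower bounds are local. They apply to learners that only have to succeed near a given $z$.

### 4.1 The Number of Samples

**Theorem 2.** *Let $S\subseteq\Pi_d$ be any nonempty set, and let $\tau$ be the mass of $\mathcal D_S(z)$ outside its $\lfloor d/2\rfloor$ heaviest points. Let $v$ have independent $\mathcal N(0,16\varepsilon^2/d)$ coordinates. Any estimator that is given $S$, $z$ and $n$ samples from $\mathcal D_S(z+v)$ satisfies*
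$$\Pr\big[\|\hat z-(z+v)\|\le\varepsilon\big]\le C\,(n\tau\varepsilon^2+1)/d.$$

*Proof.* Let $P$ be the set of those heaviest points, and let $U\supseteq P$ be a subspace of dimension $\lfloor d/2\rfloor$. Split $v=v_1+v_2$ into independent parts $v_1\in U$ and $v_2\in U^\perp$. We reveal $v_1$ to the estimator.

Write $\nu_w=\mathcal D_S(z+w)$. Let $x_0=\mathbb E_\nu[x\mid P]$ if $\tau\le1/2$, and let $x_0=\mathbb E_\nu x$ otherwise. Put $y_j=v_j^T(x-x_0)$.

Reweighting a distribution by a function $g>0$ gives KL divergence at most $\mathbb E[g\log g-g+1]/\mathbb Eg\le\mathbb E(g-1)^2/\mathbb Eg$. Hence
$$D_{KL}(\nu_v\,\|\,\nu_{v_1})\le\frac{\mathbb E_\nu[e^{y_1}(e^{y_2}-1)^2]}{\mathbb E_\nu[e^{y_1+y_2}]}.$$

The denominator is at least $1/2$ by Jensen's inequality, applied on $P$ when $\tau\le1/2$ and on $S$ otherwise. For fixed $x$, the variables $y_1,y_2$ are independent centered Gaussians of variance at most $16\varepsilon^2$. So $\mathbb E_v[e^{y_1}(e^{y_2}-1)^2]\le C\varepsilon^2$. When $\tau\le1/2$, we also have $y_2=0$ on $P$.

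In both cases the expected divergence is at most $C\tau\varepsilon^2$. Given $v_1$, the mutual information between $v_2$ and the samples is therefore at most $Cn\tau\varepsilon^2$.

Let $k=\lceil d/2\rceil$. Any fixed ball of radius $\varepsilon$ contains $v_2$ with probability at most $\Pr[\chi_k^2\le k/8]\le e^{-d/4}$. Fano's inequality then bounds the success probability by $(Cn\tau\varepsilon^2+\log2)/(d/4)$. ∎

**Corollary 1.** *Fix $z$ and $\rho$, and consider a learner that is given $S$ and $n$ samples. Suppose that $n\le cd/\varepsilon^2$, or that the truncation is frozen and $n\le c(1-\theta)d^{1/\theta}/\varepsilon^2$. Then there is a vector $z'$ with $\|z'-z\|\le5\varepsilon$, not depending on $S$, on which the learner succeeds with probability less than $1/2$.*

*Proof.* Use $\tau\le1$ or Lemma 1, and average Theorem 2 over $S$. For small $c$, the overall success probability is at most $1/4$. The vector $v$ is independent of $S$, and $\|v\|\le5\varepsilon$ with probability $1-o(1)$. So some fixed $v$ has the required properties. ∎

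Passing from $z$ to $z'$ changes $H(t)$ by $O(\sqrt d)$ for $t\le1$. It therefore changes $\theta$ by $O(1/\sqrt d)$, and $d^{1/\theta}$ by a factor $1+o(1)$. Thus Corollary 1 matches Theorem 1 when $1-\theta=\Omega(1)$ and $\varepsilon\le1/\sqrt{\log d}$.

### 4.2 Samples and Membership Queries Together

As in [FKT20, Lemma 3], we let the inclusion probabilities cancel a change in the parameters. Here the learner also has the oracle.

**Theorem 3.** *For every $z$ and $\alpha$, there are two $\alpha$-generic instances, with parameters $z$ and $z'$ at distance $1/2$, such that the following holds. Any learner that uses $1\le n\le B/10^4$ samples and at most $1/(100\alpha)$ membership queries succeeds on one of them with probability less than $2/3$.*

*Proof.* By symmetry, assume $z_1\le0$. The first instance has parameter $z$ and $\rho\equiv\alpha$. The second has parameter $z'=z+e_1/2$ and $\rho(x)=\alpha e^{-x_1/2}$.

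In either instance, let each $x\in S$ emit a Poisson process of rate $r(x)=\mathcal D(z;x)/\rho(x)$. These rates are proportional to the product distribution of that instance. So, given $S$, the successive arrivals are independent truncated samples. Let $N_x$ count the arrivals of $x$ up to time $T=100n$.

Averaged over $S$, the $N_x$ are independent. With $y=Tr(x)$ and $\rho=\rho(x)$, the count $N_x$ is $\mathrm{Poi}(y)$ with probability $\rho$ and is zero otherwise. Its total variation distance from $\mathrm{Poi}(\rho y)$ is at most $2\rho\min\{y,y^2\}$:

- If $y\ge1$, both variables are nonzero with probability at most $\rho y$.
- If $y<1$, both are within $\rho y^2$ of a Bernoulli variable of mean $\rho y$.

Let $t\in[1,2]$ attain the maximum that defines $B$. Since $\min\{y,y^2\}\le y^t$, these distances sum to at most
$$2\alpha\sum_x\big(2T\,\mathcal D(z;x)/\alpha\big)^t=2\,(2T/B)^t\le0.04.$$
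So in both instances, the counts are within $0.04$ of independent $\mathrm{Poi}(T\mathcal D(z;x))$ variables. Given the counts and $S$, the order of the arrivals is uniform.

Given the counts, a point with $N_x=0$ belongs to $S$ with probability at most $\alpha$. Replacing the oracle by one that accepts exactly the points with $N_x>0$ thus changes the run with probability at most $0.01$. Finally, Chebyshev's inequality gives $\Pr[\mathrm{Poi}(T)<n]\le0.02$.

The two output distributions are therefore each within $0.07$ of a common distribution. The two success events are disjoint, so their probabilities sum to at most $1.14$. ∎

This is the only result that needs $\rho$ to vary. Corollary 1 holds for every $\rho$, including the constant one.

## 5 Learning from Repeated Samples without an Oracle

The second algorithm builds its own truncation set from the data. Samples that land in a previously seen set $A\subseteq S$ follow $\mathcal D_A$, and the likelihood of $\mathcal D_A$ is explicit.

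> **Algorithm 2.** Maximum likelihood on the observed set.
> 1. Draw a batch of size $n$. Let $A$ be the set of points seen.
> 2. Draw a second batch of size $n$, with counts $N_x$.
> 3. Over $f(x)=a+w^Tx$ with $\|w\|_\infty\le R$ and $|a-\log n|\le(R+1)d$, minimize $\mathcal L(f)=\sum_{x\in A}(e^{f(x)}-N_xf(x))$ to additive error 1.
> 4. Return the slope of the solution $\hat f$.

Step 3 is a convex program in $d+1$ variables, so the algorithm takes time $n\cdot\mathrm{poly}(d,\log n)$.

**Lemma 3.** *Let $S$ be any set and let $\lambda,\beta\in(0,1]$. Suppose that $\sum_{x\in F}\nu(x)^2\ge\beta$ for every set $F=\{|\ell|\ge\lambda\}$ with $\ell$ affine of unit slope. If*
$$n\ge\frac{Cd^2\log n}{\lambda^2\varepsilon^2\sqrt\beta},$$
*then Algorithm 2 has error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $Q=C_1d\log n/(\lambda\varepsilon)^2$ for a large constant $C_1$, and choose $C$ so that $n\ge8Qd/\sqrt\beta$. We claim that it is likely that
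$$\sum_{x\in A\cap F}m_x\ge Q\qquad\text{for every }F\text{ as in the statement.}\tag{5.1}$$

All points with $m_x\ge Q$ lie in $A$, except with probability $ne^{-Q}$. This settles every $F$ that contains such a point.

For any other $F$, the sum in (5.1) has independent terms in $[0,Q]$. Its mean is
$$\sum_{x\in F}m_x(1-e^{-m_x})\ge\sum_{x\in F}\frac{m_x^2}{2Q}\ge\frac{n^2\beta}{2Q}\ge32Qd^2.$$
It falls below half of its mean with probability at most $e^{-4d^2}$. Fact 2 and a union bound prove (5.1).

Now fix $A$. The affine function $f^\star$ of slope $z$ with $e^{f^\star(x)}=m_x$ on $S$ is feasible in Step 3. For affine $g$, put $\Delta(g)=\sum_{x\in A}(e^{g(x)/2}-\sqrt{m_x})^2$. The Poisson moment generating function gives
$$\mathbb E\exp\Big(\tfrac12\big(\mathcal L(f^\star)-\mathcal L(g)\big)\Big)=e^{-\Delta(g)/2}.$$

Round the coefficients of each feasible function down to multiples of $1/(n(d+1))$. This produces at most $e^{Cd\log n}$ functions. By Markov's inequality and a union bound, it is likely that all of them satisfy
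$$\Delta(g)\le\mathcal L(g)-\mathcal L(f^\star)+Cd\log n.$$

Let $g$ be the rounding of $\hat f$, so that $0\le\hat f-g\le1/n$ on $\Pi_d$. It is likely that $\sum_xN_x\le2n$. Then $\mathcal L(g)\le\mathcal L(\hat f)+2\le\mathcal L(f^\star)+3$. Hence $\Delta(g)\le Cd\log n$, with a constant independent of $C_1$.

Suppose that the output has error greater than $\varepsilon$. Then the slope of $g-f^\star$ has norm at least $\varepsilon/2$, so $|g-f^\star|\ge\lambda\varepsilon/2$ on one of the sets $F$. By (5.1),
$$\Delta(g)\ge\sum_{x\in A\cap F}m_x\big(e^{(g(x)-f^\star(x))/2}-1\big)^2\ge\frac{Q\lambda^2\varepsilon^2}{36}=\frac{C_1}{36}\,d\log n.$$
For large $C_1$ this is a contradiction. ∎

The anti-concentration condition of [FKT20, Assumption 3] says that $\nu(F)\ge\lambda$ for each of these sets $F$. By Cauchy–Schwarz, we may then take $\beta=\lambda^2/|S|$.

**Corollary 2.** *For every set $S$ that satisfies the anti-concentration condition with parameter $\lambda$, the vector $z$ can be estimated without membership queries, using $\sqrt{|S|}\cdot\mathrm{poly}(d,1/\lambda,1/\varepsilon)$ samples and time.*

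For generic sets, $\sqrt{|S|}$ improves to $B$, and anti-concentration need not be assumed.

**Theorem 4.** *Let $S$ be $\alpha$-generic. If $n\ge B\,d^C\varepsilon^{-2}\log n$, then Algorithm 2 has error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We apply Lemma 3 with $\lambda=1/(2\sqrt d)$. Let $t$ be the largest number in $[0,2]$ for which $\Gamma:=\alpha e^{H(t)}$ is at least $d^3$. By (2.2), $t\ge c$. Moreover, either $t=2$ or $\Gamma=d^3$.

Let $J=\{x:|z^T(x-q_t)|\le W\}$. Fact 1(iii) and (2.1) give $|J|\ge ce^{H(t)}/\sqrt d$.

A unit slope has a coordinate $i$ of absolute value at least $2\lambda$. So the corresponding set $F$ contains an endpoint of every edge of the hypercube in direction $i$. At least $|J|/2$ of these edges meet $J$. Hence $F$ contains at least $|J|/2$ points with $z^T(x-q_t)\ge-W-R$. By (2.1), each such point has
$$\mathcal D(x)\ge c\,\|\mathcal D\|_t\,(\alpha/\Gamma)^{1/t}.$$

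The expected number of these points in $S$ is at least $c\Gamma/\sqrt d\ge cd^{5/2}$. By a Chernoff bound and Fact 2, it is likely that half of this number is attained for every $F$. So the hypothesis of Lemma 3 holds with
$$\sqrt\beta=c\,d^{-1/4}\,\Gamma^{1/2-1/t}\cdot\frac{\alpha^{1/t}\|\mathcal D\|_t}{\mathcal D(S)}.$$
The power of $\Gamma$ is at least $d^{-C}$, since $t=2$ or $\Gamma=d^3$. It remains to bound the last fraction.

- If $t\ge1$, Markov's inequality gives $\mathcal D(S)\le C\alpha$, and the fraction is at least $c/B$.
- If $t<1$, then $\mathbb E\,\mathcal D(S)^t\le\mathbb E\sum_{x\in S}\mathcal D(x)^t\le\alpha\|\mathcal D\|_t^t$. By Markov's inequality, the fraction is at least $c\ge c/B$.

Thus it is likely that $\sqrt\beta\ge d^{-C}/B$. ∎

Since $\log B=O(d)$, the cost of Algorithm 2 is $B\cdot\mathrm{poly}(d/\varepsilon)$.

## 6 PSGD for Generic Truncations above the Threshold

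Finally, we show that Projected SGD is sample-optimal when $B\ge d^4$, however small the mass is. The Appendix verifies that $B\ge d^4$ whenever $\log(1/\alpha)\le H(1)-2R\sqrt{d\log d}$. Below, $r_0$ and $\eta$ are constants.

> **Algorithm 3.** Projected SGD, returning the last iterate.
> 1. Average $d$ samples and clip their logits to $[-R,R]$. Call the result $z^{(0)}$.
> 2. For $j=1,\dots,n$:
>    - Draw $x\sim\nu$.
>    - Draw $y\sim\mathcal D_S(z^{(j-1)})$ by rejection sampling.
>    - Let $z^{(j)}$ be the projection of $z^{(j-1)}-(y-x)/(\eta j)$ onto the ball of radius $r_0$ around $z^{(0)}$.
> 3. Return $z^{(n)}$.

**Theorem 5.** *Let $S$ be $\alpha$-generic, let $B\ge d^4$, and let $n=\lceil Cd/\varepsilon^2\rceil$. With probability at least $1-\delta$, Algorithm 3 has error at most $\varepsilon$ and makes $O(d/(\alpha\varepsilon^2))$ membership queries.*

Let $p=\mathbb E_{\mathcal D}x$ and $\bar x=\mathbb E_\nu x$.

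**Lemma 4.** *If $B\ge d^4$, the following are likely:*

*(i) $\mathcal D(S)\ge c\alpha$;*

*(ii) $\nu(|\ell|\ge c)\ge c$ for every affine $\ell$ of unit slope;*

*(iii) $\|\bar x-p\|\le C$.*

*Proof.* Let $r(x)=\mathcal D(x)/\alpha$ and $E=\{x:r(x)\le d^{-3}\}$. For the $t$ that attains $B$,
$$\alpha\sum_x\big(d^3r(x)\big)^t=(d^3/B)^t\le1/d.$$
It follows that $\Pr[S\not\subseteq E]\le1/d$ and $\mathcal D(E)\ge1-d^{-4}$.

An affine $\ell$ of unit slope has $\mathbb E_{\mathcal D}\ell^2\ge c$ and $\mathbb E_{\mathcal D}\ell^4\le C(\mathbb E_{\mathcal D}\ell^2)^2$. By the Paley–Zygmund inequality, $F=\{|\ell|\ge c\}$ has $\mathcal D(F)\ge c$.

Thus $\sum_{x\in S\cap E\cap F}r(x)$ has mean at least $c$, and its terms are independent and at most $d^{-3}$. By a Chernoff bound and Fact 2, it is likely that $\mathcal D(S\cap F)\ge c\alpha$ for all these $F$. Markov's inequality gives $\mathcal D(S)\le C\alpha$. This proves (i) and (ii).

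For (iii), let $Y=\sum_{x\in S\cap E}r(x)(x-p)$. Every unit vector $w$ has $|w^T\mathbb EY|\le\mathbb E_{\mathcal D}|w^T(x-p)|\le1/2$. Also,
$$\mathbb E\|Y-\mathbb EY\|^2\le\alpha d\sum_{x\in E}r(x)^2\le d^{-2}.$$
So $\|Y\|\le1$ is likely. When $S\subseteq E$, we have $\bar x-p=\alpha Y/\mathcal D(S)$, and (iii) follows from (i). ∎

*Proof of Theorem 5.* Fix $S$ as in Lemma 4. The average of $d$ samples has expected squared distance at most $1/4$ from $\bar x$, and the clipped logit map is $C$-Lipschitz. So it is likely that $\|z^{(0)}-z\|\le r_0$ for a constant $r_0$. We condition on this event. Every iterate then has the form $z+v$ with $\|v\|\le2r_0$.

The expectation of $y-x$ at $z+v$ is $\nabla\Phi(v)$, where $\Phi(v)=\log\mathbb E_\nu e^{v^T(x-\bar x)}$. The function $\Phi$ is convex and $\Phi(0)=0$. Using $e^s\ge1+s+\min\{s^2,1\}/3$ and Lemma 4(ii), we get
$$v^T\nabla\Phi(v)\ge\Phi(v)\ge\log\big(1+c\min\{\|v\|^2,1\}\big)\ge\eta\|v\|^2$$
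for a constant $\eta>0$.

Let $a_j=\mathbb E\|z^{(j)}-z\|^2$. Since $\|y-x\|^2\le d$ and the projection does not increase the distance to $z$,
$$a_j\le(1-2/j)\,a_{j-1}+d/(\eta j)^2.$$
By induction, $a_j\le d/(\eta^2j)$. Markov's inequality gives the claimed accuracy.

By Jensen's inequality, Hoeffding's lemma and Lemma 4, each rejection trial succeeds with probability
$$\mathcal D(z+v;S)=\mathcal D(S)\,\frac{\mathbb E_\nu e^{v^T(x-p)}}{\mathbb E_{\mathcal D}e^{v^T(x-p)}}\ge c\alpha\,e^{-C\|v\|-\|v\|^2/8}\ge c\alpha.$$
The expected number of queries is thus $O(n/\alpha)$, and we apply Markov's inequality once more. ∎

Informal Theorem 1 follows from Theorems 1 and 5 and Corollary 1. For Informal Theorem 2, we use Algorithm 3 when $B\ge\max\{d^4,1/\alpha\}$ and Algorithm 2 otherwise, and Theorem 3 is the matching lower bound. The learner is told its sample budget and which of the two cases holds.

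Two gaps remain in the sample bounds. For frozen truncations and constant $\varepsilon$, they differ by a factor $\log d$. Near the threshold, when neither case of Informal Theorem 1 applies, Theorems 4 and 5 give polynomial sample complexity, but we do not determine its order. It would also be interesting to know whether the exponent $1/\theta$ persists when $S$ is a random affine subspace of $\mathbb F_2^d$, where the memberships are far from mutually independent.

## References

[CP26] R. Chauhan and I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889, 2026.

[DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.

[Der81] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 1981.

[FKT20] D. Fotakis, A. Kalavasis and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. COLT 2020. arXiv:2007.02392.

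[Gra88] P. Grassberger. Finite sample corrections to entropy and dimension estimates. *Physics Letters A*, 1988.

[Hug89] R. Huggins. On the statistical analysis of capture experiments. *Biometrika*, 1989.

[KKT25] K. Karatapanis, V. Kontonis and C. Tzamos. Oracle efficient truncated statistics. ICLR 2025.

[KM15] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[KTZ19] V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.

[LMZ24] J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS 2024.

[McF78] D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.

[MM09] M. Mézard and A. Montanari. *Information, Physics, and Computation*. Oxford University Press, 2009.

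[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WS95] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

[YC19] S. Yagli and P. Cuff. Exact exponent for soft covering. *IEEE Transactions on Information Theory*, 2019.

## A Appendix: Deferred Proofs

*Proof of Proposition 1.* We have
$$\frac{d}{dm}\,\mathbb Eh(N)=\mathbb E[h(N+1)-h(N)]=\mathbb E\frac1{N+1}=\frac{1-e^{-m}}m.$$
Hence $\mathbb Eh(N)=\log m+c_0+\int_m^\infty e^{-y}y^{-1}\,dy$ for an absolute constant $c_0$. For $m\ge1$, the integral lies in $[0,e^{-m}]$.

The Poisson Poincaré inequality states that $\operatorname{Var}g(N)\le m\,\mathbb E(g(N+1)-g(N))^2$. It gives
$$\operatorname{Var}h(N)\le m\,\mathbb E\frac1{(N+1)^2}\le2m\,\mathbb E\frac1{(N+1)(N+2)}\le\frac2m.\qquad∎$$

*Proof that $B\ge d^4$ above the threshold.* Let $g=2R\sqrt{d\log d}$ and suppose that $\log(1/\alpha)\le H(1)-g$. By Hoeffding's lemma,
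$$\log\sum_x\mathcal D(x)^{1+s}\le-sH(1)+s^2R^2d/8.$$
Take $t=1+s$ with $s=4g/(R^2d)$, which is at most 1 for large $d$. Then
$$\log B\ge\frac{sg-s^2R^2d/8}{1+s}\ge\frac{g^2}{R^2d}=4\log d.\qquad∎$$
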